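# PARITY AND LEARNING IN THE UNIFORM TWO-BIDDER AUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two bidders repeat a first-price auction with integer bids and equal splitting of ties. Their types are drawn afresh at each stage, independently and uniformly from $V$ consecutive integers. The lowest type makes the minimal bid, which equals his value, and every other type bids below his value. Hon-Snir, Monderer and Sela reported that fictitious play settles on an equilibrium with probability one when $V\le7$, and that simulations point to the same conclusion for larger $V$. We prove that for $V\ge8$ this probability is one if $V$ is even and zero if $V$ is odd. For $V=9$, with positive probability, even the beliefs fail to approach the set of mixed equilibria. For even $V$ we also show that the auction has a unique coarse correlated equilibrium, with incentive constraints imposed type by type.

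*Journal of Economic Literature* Classification Numbers: C72, C73, D44, D83.

## 1. Introduction.

Hon-Snir, Monderer and Sela [9] proved that, under two tie-breaking rules, fictitious play stabilizes on an equilibrium of a repeated first-price auction with fixed types. In their Section 7 they turn to types that are redrawn at every stage, independently and uniformly from $\{1,\dots,V\}$. They report a theorem of Hon-Snir [8]: if $V\le7$, then with probability one the players' behavior is eventually in equilibrium in the one-stage Bayesian game. On the basis of her simulations, they suggest that the bound on $V$ is unnecessary.¹

We determine how far this theorem extends for two bidders who do not overbid. It holds for every even $V$, and it fails with probability one for every odd $V\ge9$ (Theorem A in Section 4). Both statements allow arbitrary initial behavior and arbitrary choices among best responses. Thus seven is the last odd number for which the theorem can hold.

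In Section 5 we show that weakening the conclusion to convergence of beliefs does not rescue it. With nine types there is a unique pure equilibrium, and with positive probability sampling noise drives the beliefs far from it infinitely often (Theorem B). In Section 6 we show that for even $V$ the equilibrium is the only coarse correlated equilibrium, while for odd $V$ every coarse correlated equilibrium has bids within $O(\sqrt V)$ of half the value in root mean square (Theorem C).

The closest earlier results are of three kinds.

a) Feng, Guruganesh, Liaw, Mehta and Sethi [6] treat this auction for even $V$. They show that mean-based learners bid in equilibrium with high probability, provided that both begin with a long phase of uniformly random bids. For fictitious play we obtain probability one, without such a phase.

b) Ahunbay and Bichler [1] prove uniqueness of coarse correlated equilibrium in the continuous auction, and approximate uniqueness on fine grids. They assume that the bidders use the same bidding function, and that either the prior is strictly concave or the bidding functions are strictly increasing. For the uniform prior without these restrictions their evidence is numerical; see also [4]. Theorem C covers this case for two bidders, with no symmetry or monotonicity assumption.²

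c) Rasooly and Gavidia-Calderon [11] discovered that parity governs the existence of *symmetric* pure equilibria in this auction. They examined asymmetric equilibria of small auctions by computer. Separately learning players need not behave symmetrically, so we have to exclude asymmetric equilibria at every odd size from nine on. Heymann [7] constructs an auction with two values and four bids in which symmetric, continuous-time fictitious play has a limit cycle around a mixed equilibrium. In Theorem B the players learn separately from realized bids, the prior is uniform, and the equilibrium they keep leaving is pure.

Section 7 lists what remains open. The main proofs are collected in Section 8.

¹ We rely on [9] for the content of [8]. That account does not specify the number of bidders. None of our proofs uses [8].

² We share with [1] the method of adding up the incentive constraints of the types with suitable weights. Our weights are $1/v$. The corresponding unweighted inequality, the Minty condition, is known to fail in the continuous auction even for the uniform prior [3].

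## 2. The Auction with Varying Types.

We subtract 1 from all types and bids in [9], which does not change the payoffs. The types of the two risk-neutral players are then independent and uniform on $\{0,1,\dots,V-1\}$, where $V\ge2$.

Throughout, type $0$ bids $0$, and a type $v\ge1$ bids in $\{0,\dots,v-1\}$. The latter restriction is the rule $TB2$ of [9]. We call these bids *admissible*. A *plan* $\sigma$ assigns an admissible bid to every type; it need not be monotone. Its bid distribution is denoted by $\hat\sigma$.

Let $\chi(b,c)$ be $1$, $\frac12$ or $0$ according as $b>c$, $b=c$ or $b<c$. Put
$$U(v,b,\tau)=(v-b)\sum_{w=0}^{V-1}\chi(b,\tau(w)).$$
This is $V$ times the expected payoff of type $v$ who bids $b$ against the plan $\tau$. A pair of plans is *in equilibrium* if the bid of every type of each player is a best response to the other player's plan.

Let
$$\beta(v)=\lfloor v/2\rfloor .$$
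If $V$ is even, then $U(v,b,\beta)\le(v-b)(2b+1)$, with equality for $b<V/2$. The only integer maximizer of the right-hand side is $\beta(v)$. Hence $(\beta,\beta)$ is a strict equilibrium.

A probability distribution $\mu$ over pairs of plans $(\sigma,\tau)$ is a *coarse correlated equilibrium* (CCE) if for every type $v$ and every bid $b$ admissible for $v$,
$$E_\mu U(v,\sigma(v),\tau)\ge E_\mu U(v,b,\tau),\qquad E_\mu U(v,\tau(v),\sigma)\ge E_\mu U(v,b,\sigma).$$
This is the type-by-type notion of [1]. A *mixed equilibrium* is a CCE that is a product measure.

## 3. Fictitious Play.

At stage $t$, Player $i$ chooses a plan $\sigma^i_t$, possibly at random. The types $v^1_t,v^2_t$ are then drawn independently of everything before, and the bids $b^i_t=\sigma^i_t(v^i_t)$ are announced.

The players use *fictitious play* (FP) if, for some fixed $e\ge1$ and every $t>e$, the plan $\sigma^i_t$ assigns to every type a best response to the empirical distribution of the opponent's first $t-1$ bids. This distribution is Player $i$'s *belief*. The first $e$ plans and the choices among best responses are arbitrary.

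By the strong law for bounded martingale differences, with probability one
$$\sum_{s\le t}\big(\mathbf 1_{b^i_s}-\hat\sigma^i_s\big)=o(t),\qquad i=1,2,\tag{3.1}$$
where $\mathbf 1_b$ is the unit mass at $b$.

We say that play *stabilizes* on $(\sigma^1,\sigma^2)$ if $\sigma^i_t=\sigma^i$ for both players and all large $t$. By the conditional Borel–Cantelli lemma, this is almost surely the same as requiring $b^i_t=\sigma^i(v^i_t)$ for both players and all large $t$.

FP is not a no-regret scheme in general. The following lemma nevertheless connects it with CCE. It combines the zero-regret property of continuous-time FP (see Monderer, Samet and Sela [10]) with the usual passage from discrete to continuous time (see [2]).

**Lemma 3.1.** *Suppose both players use FP. With probability one, every limit point of the pair of empirical distributions of their plans is the pair of marginals of a CCE.*

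*Proof.* Fix a path satisfying (3.1), and stages $t_k\to\infty$ along which both distributions converge. For $s\in[0,1]$, let $z^i_k(s)$ be the vector that counts Player $i$'s uses of each plan up to time $st_k$, linearly interpolated and divided by $t_k$. Along a subsequence, $z^i_k$ converges uniformly to a Lipschitz function $z^i$. Its derivative $\dot z^i(s)$ is a probability vector for almost every $s$.

Extend $U$ linearly in its last argument. Suppose $s>0$ and $\sigma$ is not a best response to $z^2(s)$. By (3.1), for large $k$ Player 1 does not use $\sigma$ at any stage $t$ with $t/t_k$ near $s$. Hence $\dot z^1_\sigma(s)=0$.

Fix $v$ and put $M(s)=\max_bU(v,b,z^2(s))$, a Lipschitz function. Let $s\in(0,1)$ be a point at which $M,z^1,z^2$ are differentiable, and let $\dot z^1_\sigma(s)>0$. The function $M(\cdot)-U(v,\sigma(v),z^2(\cdot))$ is nonnegative and vanishes at $s$. Therefore $M'(s)=U(v,\sigma(v),\dot z^2(s))$.

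The measure $\mu=\int_0^1\dot z^1(s)\otimes\dot z^2(s)\,ds$ has marginals $z^1(1)$ and $z^2(1)$, and
$$E_\mu U(v,\sigma(v),\tau)=\int_0^1M'(s)\,ds=M(1)=\max_bE_\mu U(v,b,\tau).$$
The same argument applies to Player 2. $\square$

## 4. Learning with Varying Types—Main Theorem.

**Theorem A.** *Suppose both players use FP in the auction of Section 2.*

*(a) If $V$ is even, then with probability one play stabilizes on $(\beta,\beta)$.*

*(b) If $V\ge9$ is odd, then with probability one play does not stabilize, and the plans are out of equilibrium at infinitely many stages. For odd $V\ge11$ they are out of equilibrium at every stage.*

The theorem rests on two propositions about the one-stage auction. Define
$$J(\sigma,\tau)=\sum_{v=1}^{V-1}\frac1v\Big[U(v,\sigma(v),\tau)-U(v,\beta(v),\tau)+U(v,\tau(v),\sigma)-U(v,\beta(v),\sigma)\Big],$$
$$Q(\sigma)=\sum_{v=0}^{V-1}\Big(\sigma(v)-\frac{v-1}2\Big)^2 .$$
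Every CCE $\mu$ satisfies $E_\mu J\ge0$.

**Proposition 1.** *Let $\sigma,\tau$ be plans.*

*(a) If $V$ is even, then $J(\sigma,\tau)<0$ unless $\sigma=\tau=\beta$.*

*(b) If $V$ is odd, then $J(\sigma,\tau)+\dfrac{Q(\sigma)+Q(\tau)}{8V^2}\le\dfrac54$.*

**Proposition 2.** *For odd $V\ge11$, no pair of plans is in equilibrium. For $V=9$ the only such pair is $(\gamma,\gamma)$, where*
$$(\gamma(0),\dots,\gamma(8))=(0,0,1,1,2,2,3,3,3).$$

## 5. Nine Types: Failure of Belief Convergence.

With fixed types and two bidders, the beliefs approach equilibrium even when the bids do not stabilize [9, Theorem B]. In our model, we say that the beliefs *approach equilibrium* if their distance from the set of pairs of bid distributions of mixed equilibria tends to zero. This set is compact.

**Example 1.** Let $V=9$. For $p,r\in\{0,1\}$, let $\gamma_{p,r}$ agree with $\gamma$, except that type 5 bids $3-p$ and type 8 bids $4-r$. Thus $\gamma=\gamma_{1,1}$. The distribution of $\gamma_{p,r}$ over the bids $0,\dots,4$ is
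$$\pi(p,r)=\tfrac19\,(2,\ 2,\ 1+p,\ 3-p+r,\ 1-r).$$
We use this formula for all $p,r\in[0,1]$. Against $\pi(p,r)$, the winning probabilities of the bids $0,1,2,\dots$, multiplied by 18, are
$$2,\quad6,\quad9+p,\quad13+p+r,\quad17+r,\quad18,\quad18,\quad18 .$$
Multiplying by $v-b$ gives the best responses. For $p>0$:

- Each type $v\ne5,8$ has the unique best response $\gamma(v)$.
- Type 5 bids 2 or 3, and the advantage of 2 is $1+p-2r$.
- Type 8 bids 3 or 4, and the advantage of 3 is $5p+r-3$.

In particular, $(\gamma,\gamma)$ is an equilibrium in which type 5 is indifferent.

Suppose both players have used $\gamma$ for $t_0$ stages and then move type 5 to the bid 3. Ignore sampling noise for the moment. Let $P$ and $R$ count the stages up to $t$ with $p=1$ and with $r=1$, respectively. The next plan is determined by the signs of
$$A=t+P-2R,\qquad B=5P+R-3t.$$
Starting from $(A,B)=(0,3t_0)$, play goes through the following loop.

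| Plan $(p,r)$ | Increment of $(A,B)$ | Final $t/t_0$ | Final $(A,B)/t_0$ | Final $(P,R)/t_0$ |
|---|---|---|---|---|
| $(0,1)$ | $(-1,-2)$ | $5/2$ | $(-3/2,\ 0)$ | $(1,\ 5/2)$ |
| $(0,0)$ | $(1,-3)$ | $4$ | $(0,\ -9/2)$ | $(1,\ 5/2)$ |
| $(1,0)$ | $(2,2)$ | $25/4$ | $(9/2,\ 0)$ | $(13/4,\ 5/2)$ |

After that both players use $\gamma$, the increment is $(0,3)$, and the beliefs drift back toward $\pi(1,1)$.

We will show that at late stages sampling noise is unlikely to disrupt this loop, but keeps restarting it.

**Theorem B.** *Let $V=9$, and suppose both players use FP. With positive probability the beliefs do not approach equilibrium. If both players use $\gamma$ in the first $e$ stages, this probability tends to one as $e\to\infty$.*

## 6. No-Regret Learning Schemes.

Taking expectations in Proposition 1 and using $E_\mu J\ge0$ gives the following.

**Theorem C.** *Consider the auction of Section 2.*

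*(a) If $V$ is even, the unit mass at $(\beta,\beta)$ is the only CCE.*

*(b) If $V$ is odd, every CCE $\mu$ satisfies $\frac1{2V}E_\mu[Q(\sigma)+Q(\tau)]\le5V$.*

Say that Player $i$, with opponent $j$, has *no regret type by type* if almost surely, for every $v$ and every admissible $b$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}1\{v^i_t=v\}\Big[(v-b)\chi(b,b^j_t)-(v-b^i_t)\chi(b^i_t,b^j_t)\Big]\le0 .$$
Given the past and the current plans, the $t$-th term has expectation $V^{-2}[U(v,b,\sigma^j_t)-U(v,\sigma^i_t(v),\sigma^j_t)]$. If both players have this property, the martingale strong law shows that almost surely every limit point of the empirical distribution of $(\sigma^1_t,\sigma^2_t)$ is a CCE.

Hence, for even $V$, any two such learners who make admissible bids almost surely play $(\beta,\beta)$ with limiting frequency one. They need not use the same algorithm.

For odd $V$, part (b) limits the size of the failure. The long-run average of $\frac1{2V}[Q(\sigma^1_t)+Q(\sigma^2_t)]$ has upper limit at most $5V$ almost surely. This holds for these learners and, by Lemma 3.1, for FP.

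## 7. Further Remarks: Open Problems.

**Simulations:** After a loop that starts at $t_0$, type 5 has a cumulative preference of order $t_0$ for the bid 2. This preference then moves as a driftless random walk, so one expects about $t_0^2$ stages of equilibrium play before the next loop. This may explain why a simulation with nine types would appear to converge.

**Beliefs:** For odd $V\ge11$ we prove that the plans do not stabilize. We do not know whether the beliefs approach equilibrium. Nor do we know whether the probability in Theorem B is always one.

**More bidders:** The proofs of Lemma 3.1 and of both propositions use the assumption of two bidders. We make no claim for three or more.

## 8. Proofs.

### Proof of Proposition 1.

Put $\kappa=1/(8V^2)$. We first reduce to nondecreasing plans.

Suppose $v<v'$ and $b=\sigma(v)>\sigma(v')=b'$. Exchanging the two bids preserves admissibility and $\hat\sigma$. Let $g(b)=\sum_w\chi(b,\tau(w))$. This function is nondecreasing, and $g(b)\ge2$ because types 0 and 1 bid 0. The exchange raises $J$ by
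$$\Big(\frac1v-\frac1{v'}\Big)\big(b\,g(b)-b'g(b')\big)\ge\frac{2(v'-v)(b-b')}{V^2},$$
and it lowers $Q(\sigma)$ by $(v'-v)(b-b')$. So it strictly raises both $J$ and $J+\kappa(Q(\sigma)+Q(\tau))$. We may therefore assume that $\sigma$ and $\tau$ are nondecreasing.

Let $h(v,b)=b/v$ for $v\ge1$, and $h(0,0)=0$. Define
$$c(v,w)=h(v,\sigma(v))\,\chi(\sigma(v),\tau(w))+h(w,\tau(w))\,\chi(\tau(w),\sigma(v)),$$
$$d_k=\sum_{v:\,\beta(v)=k}\big(1-h(v,k)\big),\qquad W(b)=\sum_kd_k\,\chi(k,b).$$
Thus $c(v,w)$ is the expected ratio of the price to the winner's value when the types are $v$ and $w$.

For $v\ge1$ we have $U(v,b,\tau)/v=(1-h(v,b))\sum_w\chi(b,\tau(w))$. We may include the corresponding terms for $v=0$ in $J$, since they cancel. As $\chi(b,b')+\chi(b',b)=1$, this gives
$$-J=\sum_{v,w}c(v,w)+\sum_v\big[W(\sigma(v))+W(\tau(v))\big]-V^2.\tag{8.1}$$

For $1\le v\le V-2$ put
$$\ell_v(\sigma)=\frac{\sigma(v)}{2v(v+1)}\,1\{\sigma(v+1)=\sigma(v)\}.$$

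**Claim 1.**
$$\sum_{v,w}c(v,w)\ \ge\ \sum_{v=1}^{V-1}\Big(1+\frac1{2v}\Big)\big(\sigma(v)+\tau(v)\big)+\sum_{v=1}^{V-2}\big(\ell_v(\sigma)+\ell_v(\tau)\big).$$
*Equality holds at $(\beta,\beta)$. The inequality is strict if $\sigma(v)=\tau(w)>0$ for some $v,w$ with $|v-w|\ge2$.*

*Proof of Claim 1.* If $v>w$, then $c(v,w)\ge\sigma(v)/v$, because the price is at least $\sigma(v)$ and the winner's value is at most $v$. Likewise $c(v,w)\ge\tau(w)/w$ if $w>v$. For $v\ge1$,
$$c(v,v)=\frac{\sigma(v)+\tau(v)}{2v}+\frac{|\sigma(v)-\tau(v)|}{2v}\ \ge\ \frac{\sigma(v)+\tau(v)}{2v}.$$
These lower bounds add up to the first sum in the claim.

Now let $\sigma(v+1)=\sigma(v)=b$, with $v\ge1$. If $\tau(v)\ge b$, the lower type wins the pair $(v+1,v)$ with probability at least $\frac12$. So $c(v+1,v)$ exceeds its lower bound by at least $\frac12\big(\frac bv-\frac b{v+1}\big)=\ell_v(\sigma)$. If $\tau(v)<b$, then $c(v,v)$ exceeds its lower bound by at least $\frac1{2v}\ge\ell_v(\sigma)$.

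The terms $\ell_v(\tau)$ are treated symmetrically. No pair is used twice, since $(v,v)$ is used only for the player whose type $v$ bids strictly more. This proves the inequality.

Pairs with $|v-w|\ge2$ were not used in the second step, and a tie at a positive bid makes the lower bound for such a pair strict. At $(\beta,\beta)$, the only pairs that exceed their lower bounds are $(2k+1,2k)$ and $(2k,2k+1)$ for $k\ge1$, each by exactly $\ell_{2k}(\beta)$. This proves the claim.

Since $\sigma$ is nondecreasing,
$$\ell_v(\sigma)\ge\frac{\sigma(v)\big(\sigma(v)+1\big)-\sigma(v+1)\big(\sigma(v+1)-1\big)}{4v(v+1)},\tag{8.2}$$
with equality when $\sigma(v+1)-\sigma(v)\in\{0,1\}$. This bound separates the types. For $2\le v\le V-1$ define
$$\psi_v(b)=W(b)+\Big(1+\frac1{2v}\Big)b+\frac{b(b+1)}{4v(v+1)}\,1\{v\le V-2\}-\frac{b(b-1)}{4v(v-1)}.$$
Combine (8.1), Claim 1 and (8.2). All three are equalities at $(\beta,\beta)$, where $J=0$. Therefore
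$$-J(\sigma,\tau)\ge\sum_{v=2}^{V-1}\big[\psi_v(\sigma(v))+\psi_v(\tau(v))-2\psi_v(\beta(v))\big].\tag{8.3}$$

**Claim 2.** *Let $b$ be admissible for $v$. If $2\le v\le V-2$, then*
$$\psi_v(b)-\psi_v(\beta(v))\ge\kappa\Big[\Big(b-\frac{v-1}2\Big)^2-\Big(\beta(v)-\frac{v-1}2\Big)^2\Big]\ge0 .$$
*The left-hand side can vanish only if $b=\beta(v)$, or if $v\ge4$ is even and $b=\beta(v)-1$.*

*If $v=V-1\ge2$ and $b\ne\beta(v)$, the left-hand side is positive for even $V$ and at least $-\frac12$ for odd $V$.*

*Proof of Claim 2.* We have $W(b)-W(b+1)=(d_b+d_{b+1})/2$. Put $\bar d_k=1+\frac1{4k+2}$. Directly from the definition:

- $d_0=2>\bar d_0$;
- $d_k=\bar d_k$ if $k\ge1$ and $2k+1\le V-1$;
- $d_k=\frac12$ if $2k=V-1$, and $d_k=0$ if $2k>V-1$.

For $0\le b\le v-2$ write $m=2b+2$, and define
$$\Delta=1+\frac1{2v}+\frac{b+1}{2v(v+1)}-\frac b{2v(v-1)}-\frac{\bar d_b+\bar d_{b+1}}2 .$$
Collecting terms,
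$$\Delta=\frac{v^2+v-m}{2v(v^2-1)}-\frac m{2(m^2-1)}=(m-v)\,\frac{mv^2+v+1-m^2}{2v(v^2-1)(m^2-1)} .$$
Since $m\le2v-2\le v^2/2$, the last numerator is at least $mv^2/2$. So the last fraction is at least $1/(4vm)\ge\kappa$.

Let $v\le V-2$. Then $\psi_v(b+1)-\psi_v(b)$ is $\Delta$ with $d$ in place of $\bar d$.

- If $b<\beta(v)$, then $m\le v$, and $d_k\ge\bar d_k$ for $k=b,b+1$. The increment is at most $\kappa(m-v)\le0$. It is negative unless $m=v$ and $b\ge1$.
- If $b\ge\beta(v)$, then $m>v$, and $d_k\le\bar d_k$ for $k=b,b+1$. The increment is at least $\kappa(m-v)>0$.

The increment of $(b-\frac{v-1}2)^2$ is $m-v$, so the first part of the claim follows.

Let $v=V-1$. The increment of $\psi_v$ is now
$$1+\frac1{2v}-\frac b{2v(v-1)}-\frac{d_b+d_{b+1}}2 .$$
For $b\ge\beta(v)$ it is positive, since $d_b\le\frac76$ and $d_{b+1}=0$. For $b<\beta(v)$ with $2b+3\le V-1$, it is less than $\Delta\le0$. The only other case is that $V$ is odd and $b=\beta(v)-1$. Then $d_b\ge1$ and $d_{b+1}=\frac12$, so the increment is at most $\frac14+\frac1{2v}\le\frac12$. This proves the claim.

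**Case 1 ($V$ even):** By (8.3) and Claim 2, $J\le0$. Suppose $J=0$. Then $\sigma$ and $\tau$ agree with $\beta$, except that some types $2k\ge4$ may bid $k-1$.

If there is such an exception, take the smallest $k$ for which it occurs, say $\sigma(2k)=k-1$. Then $\tau(2k-2)=k-1>0$, so the inequality in Claim 1 is strict. Hence $J<0$, a contradiction.

**Case 2 ($V$ odd):** By (8.3) and Claim 2,
$$-J\ge-1+\kappa\sum_{v=2}^{V-2}\Big[\Big(\sigma(v)-\frac{v-1}2\Big)^2+\Big(\tau(v)-\frac{v-1}2\Big)^2-\frac12\Big].$$
The types $0$, $1$ and $V-1$ contribute at most $\frac12+\frac12(V-2)^2$ to $Q(\sigma)+Q(\tau)$. Hence $J+\kappa(Q(\sigma)+Q(\tau))\le1+\kappa V^2<\frac54$. $\square$

### Proof of Proposition 2.

Example 1 shows that $(\gamma,\gamma)$ is in equilibrium when $V=9$. Conversely, let $V\ge9$ be odd and let $(\sigma,\tau)$ be in equilibrium.

Let $x_b$ and $y_b$ be the numbers of types of Players 1 and 2 who bid at most $b$, with $x_{-1}=y_{-1}=0$. Put $X_b=x_{b-1}+x_b$ and $Y_b=y_{b-1}+y_b$. Then $2U(v,b,\tau)=(v-b)Y_b$, and $Y_b>0$.

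If a type weakly prefers $b$ to a lower bid $b'$, then $Y_b>Y_{b'}$, so every higher type strictly prefers $b$ to $b'$. Thus both plans are nondecreasing. Also,
$$2U(v,b+1,\tau)-2U(v,b,\tau)=(v-b-1)(y_{b+1}-y_{b-1})-Y_b .$$
Apply this to the highest type who bids $b$ and to the lowest type who bids $b+1$:
$$\text{if Player 1 uses } b,\quad(x_b-b-2)(y_{b+1}-y_{b-1})\le Y_b;\tag{8.4}$$
$$\text{if Player 1 uses } b+1,\quad(x_b-b-1)(y_{b+1}-y_{b-1})\ge Y_b.\tag{8.5}$$
The first factor in (8.4) is nonnegative. It is zero when $b+1$ is not admissible for the type in question, so (8.4) holds in that case too. The same statements hold with the players exchanged.

**Claim 3.** *If Player 1 uses $b+1$ and Player 2 does not use $b$, then*
$$(x_b-b-1)(y_{b+1}-y_b)\ge2y_b\quad\text{and}\quad x_{b+1}-x_b\le3 .$$

*Proof of Claim 3.* The first inequality is (8.5). It implies that $k=y_{b+1}-y_b>0$. By (8.4) at $b+1$,
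$$(x_{b+1}-b-3)k\le Y_{b+1}=2y_b+k\le(x_b-b)k,$$
which gives the second.

The next claim is a discrete counterpart of the symmetry of equilibria in continuous auctions (see Chawla and Hartline [5]).

**Claim 4.** $\sigma=\tau$.

*Proof of Claim 4.* Otherwise we may assume that the first nonzero difference $D_b=y_b-x_b$ is positive. Since $D_b=0$ for large $b$, there is $j$ with $D_{j-1}\ge0$, $D_j>0$ and $D_{j+1}\le0$. Then $x_{j+1}>x_j$, so Player 1 uses $j+1$, and $x_j-j-1\ge1$.

If Player 2 uses $j$, then (8.4) for Player 2 and (8.5) for Player 1 give
$$x_{j+1}-x_{j-1}\le\frac{X_j}{y_j-j-2}<\frac{Y_j}{x_j-j-1}\le y_{j+1}-y_{j-1}.$$
Thus $D_{j+1}>D_{j-1}\ge0$, a contradiction.

If Player 2 does not use $j$, Claim 3 gives $y_{j+1}-y_j>2$ and $x_{j+1}-x_j\le3$. Thus $D_{j+1}\ge D_j>0$, again a contradiction. This proves the claim.

From now on $x=y$. By Claim 3, an unused bid $b'$ that is followed by a used bid $b'+1$ satisfies $3(x_{b'}-b'-1)\ge2x_{b'}$, that is, $x_{b'}\ge3(b'+1)$. Consequently,
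$$\text{if } x_b<V\text{ and }x_b<3(b+2),\text{ then } b+1\text{ is used.}\tag{8.6}$$

Let $n_b=x_b-x_{b-1}$, and let $l$ be the first bid with $n_l\ne2$. Since $V$ is odd, $x_{l-1}=2l<V$. By (8.6), or by $n_0\ge2$ when $l=0$, we have $n_l\ge1$.

**Case 1 ($n_l=1$):** Here $l\ge1$. Inequality (8.5) at $l-1$ gives $3l\ge4l-2$, so $l\le2$ and $x_l=2l+1<V$. By (8.6), $k=n_{l+1}>0$.

Now (8.5) at $l$ gives $l(1+k)\ge4l+1$, so $k\ge4$. But (8.4) at $l+1$ gives $(l+k-2)k\le4l+2+k$, whose left-hand side is at least $4l+2k$. This is impossible.

**Case 2 ($n_l\ge3$):** By (8.4) at $l$,
$$(l+n_l-2)(n_l+n_{l+1})\le4l+n_l .$$
This forces $n_l=3$ and $n_{l+1}=0$. By (8.6), $V=x_l=2l+3$, so $l\ge3$. Finally, (8.4) at $l-1$ gives $5(l-1)\le4l-2$, so $l=3$. Hence $V=9$ and $\sigma=\tau=\gamma$. $\square$

### Proof of Theorem A.

(a) By Proposition 1, the only CCE is the unit mass at $(\beta,\beta)$. By Lemma 3.1 and (3.1), both beliefs converge almost surely to $\hat\beta$. The equilibrium is strict, so from some stage on $\beta$ is the only best response.

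(b) If play stabilizes on $(\sigma,\tau)$ and (3.1) holds, the beliefs converge to the bid distributions of these plans. Hence $(\sigma,\tau)$ is in equilibrium. By Proposition 2, it remains only to show that for $V=9$, play stabilizes on $(\gamma,\gamma)$ with probability zero.

Let $\xi(b)=3\chi(2,b)-2\chi(3,b)$ be the gain of type 5 from bidding 2 rather than 3 against the bid $b$. Its values at $b=0,1,2,3$ are $1,1,-\frac12,-1$. Put
$$S^i_t=\sum_{s\le t}\xi(b^i_s).$$
If $t\ge e$ and $S^i_t<0$, the opponent's type 5 does not bid 2 at stage $t+1$.

The variables $\xi(\gamma(v^i_s))$ are i.i.d., with mean $(4-1-3)/9=0$ and positive variance. Their partial sums are therefore almost surely unbounded below. If Player $i$ eventually uses $\gamma$, then $S^i_t$ eventually differs from these sums by a constant. So $S^i_t<0$ infinitely often, and the opponent departs from $\gamma$ infinitely often. $\square$

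### Proof of Theorem B.

Fix a small $\delta>0$. All constants in $O(\cdot)$ are absolute, and distances between distributions are in the sum norm.

By Example 1 and compactness, there is $\varepsilon\in(0,\delta)$ with the following property. If a belief is within $\varepsilon$ of $\pi(p,r)$, where $p\in[\frac15,1]$ and $r\in[0,1]$, then every best response is some $\gamma_{p',r'}$, and
$$p'=\begin{cases}1&\text{if }1+p-2r>\delta^3,\\0&\text{if }1+p-2r<-\delta^3,\end{cases}\qquad r'=\begin{cases}1&\text{if }5p+r-3>\delta^3,\\0&\text{if }5p+r-3<-\delta^3.\end{cases}\tag{8.7}$$

Let $\mathcal F_t$ denote the history through stage $t$. For $T\ge\max(e,1/\delta)$, let $H_T$ be the event that both empirical bid distributions after stage $T$ are within $\varepsilon/2$ of $\pi(1,1)$. Let $G_T$ be the event that
$$\Big\|\sum_{T<s\le t}\big(\mathbf 1_{b^i_s}-\hat\sigma^i_s\big)\Big\|\le\frac{\varepsilon t}2\qquad\text{for all } t>T\text{ and } i=1,2 .$$
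By Azuma's inequality and a union bound over $t$, $\Pr(G_T\mid\mathcal F_T)\to1$ as $T\to\infty$, uniformly over histories and choices among best responses.

**Claim 5.** *$\Pr(H_T)>0$ for arbitrarily large $T$.*

*Proof of Claim 5.* Fix a small $\theta>0$ and then a large integer $L$. With positive probability, after stage $e$ both players draw type 0 for $2L$ stages, type 3 for $2L$ stages, type 6 for $\lceil(2+\theta)L\rceil$ stages, and type 8 for $3L$ stages.

In the first block they bid 0. For the other blocks, the table gives the opponent's bid counts divided by $L$, up to an error that vanishes as $L\to\infty$. It also gives the payoffs, up to a common positive factor.

| Type | Counts | Payoffs of the bids $0,1,2,\dots$ |
|---|---|---|
| 3 | $(2,z)$, $0\le z\le2$ | $6,\ 8+2z,\ 4+2z$ |
| 6 | $(2,2,z)$, $0\le z\le2+\theta$ | $12,\ 30,\ 32+4z,\ 24+6z$ |
| 8 | $(2,2,2+\theta,z)$, $0\le z\le3$ | $16,\ 42,\ 60+6\theta,\ 60+10\theta+5z,\ 48+8\theta+8z$ |

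Higher bids are worse than the last one listed. By induction on the stage, for large $L$ these types bid 1, 2 and 3, respectively. As $L\to\infty$ the final empirical distributions tend to $(2,2,2+\theta,3)/(9+\theta)$, which is as close to $\pi(1,1)$ as we wish. This proves the claim.

Thus $\Pr(H_T\cap G_T)>0$ for some $T$. If both players start with $e$ stages of $\gamma$, the law of large numbers gives $\Pr(H_e\cap G_e)\to1$. It therefore suffices to show that, almost surely on $H_T\cap G_T$, the beliefs do not approach equilibrium. We work on this event.

As long as all plans after stage $T$ have the form $\sigma^i_s=\gamma_{p^i_s,r^i_s}$, put
$$P^i_t=T+\sum_{T<s\le t}p^i_s,\qquad R^i_t=T+\sum_{T<s\le t}r^i_s,$$
$$A^i_t=t+P^i_t-2R^i_t,\qquad B^i_t=5P^i_t+R^i_t-3t .$$
Since $\pi$ is affine, Player $i$'s empirical bid distribution is within $\varepsilon$ of $\pi(P^i_t/t,R^i_t/t)$. So, provided $P^i_t\ge t/5$, the opponent's next plan again has this form. It is governed by (8.7), with $A^i_t/t$ and $B^i_t/t$ as the two test quantities. The argument below maintains $P^i_t\ge t/5$ at all stages.

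Call a stage $t\ge T$ *calm* if $R^i_t\ge(1-\delta)t$ and $A^i_t\ge-\delta t$ for both $i$. Stage $T$ is calm. At a calm stage,
$$P^i_t\ge(1-3\delta)t,\qquad B^i_t\ge(3-16\delta)t,$$
so both players next choose $r=1$. The condition on $R^i$ is then preserved. Hence a run of calm stages can end only at a stage $t_0$ at which $A^i_{t_0}<-\delta t_0$ for some $i$.

**Claim 6.** *After such a stage $t_0$ there is a stage at which both beliefs are within $O(\delta)$ of $\pi(\frac25,1)$, and there is a later calm stage.*

*Proof of Claim 6.* We follow play up to $t_1=\lceil4t_0/\delta\rceil$. In this range $\delta^3t\le\delta t_0$. So a statistic $A^i$ or $B^i$ that lies outside the band $[-\delta t_0,\delta t_0]$ determines the corresponding choice of the opponent.

At $t_0$, all of $P^i,R^i$ equal $t_0+O(\delta t_0)$. Say $A^1_{t_0}<-\delta t_0$. While both $B^i$ are above the band, both players choose $r=1$, so neither $A^i$ increases. Player 2 therefore chooses $p=0$, and $A^2$ falls by one at each stage. After $O(\delta t_0)$ stages both $A^i$ are below the band, and both players use $(0,1)$.

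Play now follows the table in Example 1, with errors $O(\delta t_0)$ in all times and counts. Within a phase the increments are exactly those in the table. A phase lasts until one player's statistic reaches the band, at which point the other player's corresponding statistic is also $O(\delta t_0)$. It remains to check the three transitions.

1. Near $\frac52t_0$, both $A^i$ are $-\frac32t_0+O(\delta t_0)$. So both players choose $p=0$, and both $B^i$ fall by at least 2 per stage, whatever the choices of $r$.
2. Near $4t_0$, both $B^i$ are $-\frac92t_0+O(\delta t_0)$. So both choose $r=0$, and both $A^i$ rise by at least 1 per stage, whatever the choices of $p$.
3. Near $\frac{25}4t_0$, both $A^i$ are $\frac92t_0+O(\delta t_0)$. So both choose $p=1$, and both $B^i$ rise by at least 2 per stage, whatever the choices of $r$.

In each case the two statistics cross the band within $O(\delta t_0)$ stages. For small $\delta$, the other two stay outside the band during that time.

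After the third transition both players use $(1,1)$ until $t_1$, because the $A^i$ stay constant and the $B^i$ increase. Throughout, $P^i_t/t\ge\frac14-O(\delta)>\frac15$.

At the first transition, $(P^i_t,R^i_t)/t=(\frac25,1)+O(\delta)$. At $t_1$ we have $A^i_{t_1}>0$ and
$$t_1-R^i_{t_1}=\tfrac{15}4t_0+O(\delta t_0)\le\delta t_1 .$$
So $t_1$ is calm. This proves the claim.

**Claim 7.** *Almost surely on $H_T\cap G_T$, every run of calm stages ends.*

*Proof of Claim 7.* Fix $s\ge T$. Let $K$ be the event that $H_T\cap G_T$ occurs and all stages $t\ge s$ are calm. We use $\xi$ and $S^i_t$ from the proof of Theorem A.

On $K$, all plans after $s$ are $\gamma$ or $\gamma_{0,1}$. Hence $\xi(b^i_u)\le\xi(\gamma(v^i_u))$ for $u>s$. The sums $\sum_{u\le t}\xi(\gamma(v^i_u))$, $i=1,2$, are independent, nondegenerate, mean-zero random walks. By the central limit theorem, the probability that both are below $-\sqrt t$ has a positive limit. By the Hewitt–Savage zero-one law, this happens infinitely often with probability one. Thus, almost surely on $K$, there are infinitely many $t$ with $S^1_t<0$ and $S^2_t<0$.

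The variable $\xi(\gamma_{0,1}(v))$ has mean $-\frac1{18}$. So there is a constant $\rho>0$ such that, given $\mathcal F_t$, with probability $\rho$
$$\sum_{t<u\le t'}\xi(\gamma_{0,1}(v^i_u))\le0\qquad\text{for all } t'>t\text{ and } i=1,2 .\tag{8.8}$$

Suppose $t\ge s$, both $S^i_t$ are negative, and (8.8) holds. If $K$ occurred, then by induction both $S^i$ would stay negative and both players would use $\gamma_{0,1}$ forever. This would give $A^i_{t'}/t'\to-1$, contradicting calmness.

Hence $\Pr(K\mid\mathcal F_t)\le1-\rho$ whenever $t\ge s$ and both $S^i_t$ are negative. By Lévy's zero-one law, $\Pr(K\mid\mathcal F_t)\to1$ almost surely on $K$. So $\Pr(K)=0$. Taking the union over $s$ proves the claim.

By Claims 6 and 7, almost surely on $H_T\cap G_T$, both beliefs are within $O(\delta)$ of $\pi(\frac25,1)$ at infinitely many stages. Against $\pi(\frac25,1)$, the bid 2 is a best response only for type 4. Yet $\pi(\frac25,1)$ gives this bid probability $\frac7{45}>\frac19$. So the pair $(\pi(\frac25,1),\pi(\frac25,1))$ lies outside the compact set of equilibrium bid distributions. With $\delta$ chosen small enough, the beliefs do not approach that set. $\square$

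## 9. References.

1. M. Ş. Ahunbay and M. Bichler, On the Uniqueness of Bayesian Coarse Correlated Equilibria in Standard First-Price and All-Pay Auctions, *Proceedings of SODA* (2025); arXiv:2401.01185.

2. M. Benaïm, J. Hofbauer and S. Sorin, Stochastic Approximations and Differential Inclusions, *SIAM Journal on Control and Optimization* **44** (2005), 328-348.

3. M. Bichler, S. B. Lunowa, M. Oberlechner, F. R. Pieroth and B. Wohlmuth, On the Convergence of Learning Algorithms in Bayesian Auction Games, arXiv:2311.15398.

4. J. Bürgermeister, J. Durmann, M. Bichler, M. Ş. Ahunbay, B. Pradelski and M. Scarsini, Simultaneous Gradient Learning in First-Price Auctions, arXiv:2610.38487 (2026).

5. S. Chawla and J. D. Hartline, Auctions with Unique Equilibria, *Proceedings of the ACM Conference on Electronic Commerce* (2013).

6. Z. Feng, G. Guruganesh, C. Liaw, A. Mehta and A. Sethi, Convergence Analysis of No-Regret Bidding Algorithms in Repeated Auctions, *Proceedings of AAAI* (2021); arXiv:2009.06136.

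7. B. Heymann, On the Role of Tie-Breaking Rules in the Convergence of Fictitious Play for Symmetric First-Price Auctions, arXiv:2609.18848 (2026).

8. S. Hon-Snir, *Learning in Auctions* (in Hebrew), M.Sc. Thesis, Technion, Haifa, 1996.

9. S. Hon-Snir, D. Monderer and A. Sela, A Learning Approach to Auctions, *Journal of Economic Theory* **82** (1998), 65-88.

10. D. Monderer, D. Samet and A. Sela, Belief Affirming in Learning Processes, *Journal of Economic Theory* **73** (1997), 438-452.

11. I. Rasooly and C. Gavidia-Calderon, The Importance of Being Discrete: On the Inaccuracy of Continuous Approximations in Auction Theory, arXiv:2006.03016.
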